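# Deterministic Sparse Weighted Euclidean Superimposed Codes Attaining the Random Coding Exponent to First Order

Claude

*Autonomous unpublished manuscript*

**Abstract**—Weighted Euclidean superimposed codes (WESCs) separate all combinations of at most $K$ codewords with integer weights in $[-t,t]$. Random codebooks achieve the code exponent $(1-o(1))\log K/(4K)$, and Dai and Milenkovic asked for a deterministic construction that does the same. We give one. For fixed $t$, fixed $\varepsilon>0$ and every sufficiently large fixed $K$, we construct codes of length $m\to\infty$ with exponent at least $(1-\varepsilon)\log K/(4K)$. Each codeword is computable in time polynomial in $m$. The codes have the largest possible minimum distance, and at most a $K^{-1+\varepsilon}$ fraction of the entries of a codeword are nonzero. They are decodable in time polynomial in $m$ when every noise coordinate has magnitude at most $m^{-1/2}$.

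## I. INTRODUCTION

A Euclidean superimposed code [1] is a set of $N$ unit vectors in $\mathbb R^m$ whose sums of at most $K$ members are well separated. Dai and Milenkovic [3] allowed bounded integer weights in these sums. The resulting WESCs are compressed sensing matrices for integer signals with a worst-case guarantee against noise. Their largest exponent $(\log N)/m$ lies, to first order, between $\log K/(4K)$ and $\log K/(2K)$ [1]–[3]. The factor $\log K$ is what integer signals gain over standard compressed sensing.

The lower bound comes from random coding, and its deterministic counterpart was posed as an open problem in [4]. That paper turned to sparse codes, which are easier to construct and decode, and extended the matrices of DeVore [5]. Like other constructions based on pairwise correlations, these have exponent $O(K^{-2}\log K)$. The parity checks of a binary BCH code, followed by a good binary code, give an exponent of order $1/K$ at some constant distance [6], [7]. We know of no published polynomial-time construction of WESCs with an exponent of larger order. Algebraic matrices for integer signals in other parameter ranges are studied in [8]. Recent explicit codes match the local properties of random *linear* codes over large alphabets [9], but do not address Euclidean norm constraints.

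In this paper we attain the random coding exponent deterministically, including the constant $1/4$. We work in the asymptotic regime of [4], where $m\to\infty$ first and $K\to\infty$ afterwards. The codes are sparse, and their sparsity is the source of the factor $\log K$. A unit vector of density about $1/K$ has nonzero entries about $\sqrt K$ times the noise level $m^{-1/2}$. A coordinate can therefore hold an integer of size nearly $\sqrt K$.

Our main tool represents Reed–Solomon (RS) syndromes by sparse vectors, with almost no increase in length and with a guarantee on the weight of their combinations. It needs small characteristic. We therefore use several primes, combine them by the Chinese remainder theorem, and tie them together with a nonlinear outer code.

Several ingredients have earlier sources. Extracting logarithmically many bits from one integer measurement goes back to coin weighing [10]. The outer code is related to algebraic subspace-evasive sets [11]. Reducing high powers modulo an irreducible polynomial is the device of [12], [13]. We use curves as in Chudnovsky multiplication [14]. The evaluation of a polynomial from a few derivatives on a subfield grid adapts ideas of [15], [16].

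Section II contains the definitions, the results and the construction. The proofs are given in Sections III and IV, and Section V concludes.

## II. DEFINITIONS AND MAIN RESULTS

### A. WESCs and Their Exponent

A code is a matrix $\mathbf C\in\mathbb R^{m\times N}$ whose columns, the codewords, have unit Euclidean norm. Let $B_t=\{-t,\dots,t\}\setminus\{0\}$. A *signal* is a vector $\mathbf b\in\mathbb Z^N$ with at most $K$ nonzero entries, all in $B_t$. The *weight* of a vector is the number of its nonzero entries.

*Definition 1:* A code is an $(N,m,K,d,B_t)$ WESC if $\|\mathbf{Cb}-\mathbf{Cb}'\|_2\ge d$ for all distinct signals $\mathbf b,\mathbf b'$. It has *sparsity* $s$ if every codeword has weight at most $m/s$.

Comparing one codeword with the zero signal shows that $d\le1$. Let $R(K,d,B_t)$ be the limit superior, as $m\to\infty$, of the largest value of $(\log N)/m$. For fixed $t$ and $0<d<1$, it is shown in [3] that
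$$
(1-o(1))\frac{\log K}{4K}\le R(K,d,B_t)\le(1+o(1))\frac{\log K}{2K}\qquad(K\to\infty).\tag{1}
$$

All our algorithms are deterministic. *Polynomial time* means time at most $Cm^c$, where $c$ is absolute and $C$ may depend on the fixed parameters, including $K$. For our codes this is polynomial in $\log N$.

We freely use two standard facts. In fixed characteristic, finite fields, normal bases and roots of polynomials can be found in polynomial time [17]–[19]. The same then holds for the solutions of a polynomial system of bounded size and degree that has finitely many solutions over the algebraic closure.

### B. Main Results

*Theorem 1:* Fix $t\ge1$ and $0<\varepsilon<1$. For every $K\ge K_0(t,\varepsilon)$ there is a sequence of $(N,m,K,1,B_t)$ WESCs, with $m\to\infty$, that has the following properties.

1) (exponent)
$$\frac{\log N}{m}\ge(1-\varepsilon)\frac{\log K}{4K}.$$

2) (sparsity) The codes have sparsity $K^{1-\varepsilon}$.

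3) (explicitness) Each codeword is computable from its index in polynomial time. Its entries are signed square roots of rational numbers.

4) (decoding) Every signal $\mathbf b$ is computable in polynomial time from $\mathbf{Cb}+\mathbf e$, provided that $\|\mathbf e\|_\infty\le m^{-1/2}$.

*Remark 1:* The sparsity is nearly best possible. At most $3^w$ unit vectors in $\mathbb R^w$ can be pairwise at distance at least one. Hence sparsity $s$ forces $N\le(3es)^{m/s}$, and an exponent of order $\log K/K$ forces $s=O(K)$.

*Remark 2:* The minimum distance guarantees unique decoding under all noise with $\|\mathbf e\|_2<1/2$. Our efficient decoder is proved only for the peak-limited noise in 4). The lengths at which the construction applies, and the constants in the running times, grow very rapidly with $K$.

Theorem 1 rests on Lemma 1 and Theorem 2, which supply the outer and the inner code.

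For the outer code, let $p_0$ be a prime, let $r\ge3$, and let $F=\mathbb F_{p_0}(\alpha)$ have degree $\nu$ over $\mathbb F_{p_0}$. Consider $2r$ polynomials $u_1,y_1,\dots,u_r,y_r$ in $r-2$ variables, of total degree less than $rK$. They have $E$ coefficients in all, which we list in a fixed order. Set the $i$-th coefficient equal to
$$\alpha^{B^{i-1}},\qquad B=\lfloor\nu^{1/E}\rfloor.\tag{2}$$
A *relation* of a polynomial $g$ on points $\mathbf x_1,\dots,\mathbf x_k$ is a vector $\mathbf c\in\mathbb F_{p_0}^k$ with $\sum_ic_ig(\mathbf x_i)=0$. The relations of $g$ form a vector space.

*Lemma 1:* Let $\nu$ be sufficiently large in terms of $p_0,r,K$. On any $k\le rK$ distinct points of $\overline F^{\,r-2}$, the dimensions of the relation spaces of the $2r$ polynomials add up to at most $(r-2)k$.

The inner code acts on pairs $(u,y)\in\mathbb F_p^\nu\times\mathbb F_p^\nu$, where $u$ is called the *address*. Given finitely many pairs $(u^{(i)},y^{(i)})$ and coefficients $z_i\in\mathbb F_p$, put
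$$Y_u=\sum_{i:\,u^{(i)}=u}z_iy^{(i)}.$$
The address $u$ is *active* if $Y_u\ne0$.

*Theorem 2:* Let $H\ge23$ be an integer, $\sigma=H^4$, and $K_h(p)=p^9(\sigma p)^h$. There is an integer $A=A(H)$ for which the following holds. Let the prime $p$ be sufficiently large in terms of $H$, and let $\nu$ be sufficiently large in terms of $H$ and $p$. For each $1\le h\le H$ there is a map
$$\phi_{p,h}:\mathbb F_p^\nu\times\mathbb F_p^\nu\to\mathbb F_p^{M},\qquad M=\lfloor(1+1/H)K_h(p)\,\nu\rfloor,$$
computable in time polynomial in $\nu$, whose values have weight at most $Ap^{17}\nu$. Any combination $\mathbf w=\sum_iz_i\phi_{p,h}(u^{(i)},y^{(i)})$ with $\kappa$ active addresses satisfies:

1) If $1\le\kappa\le K_h(p)$, then $\mathbf w\ne0$.

2) If $K_{h-1}(p)\le\kappa\le K_h(p)$, then $\mathbf w$ has weight at least $p^{h-3}\nu/A$.

3) If $\kappa\le K_h(p)/2$, the active addresses are computable from $\mathbf w$ in time polynomial in $\nu$.

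Lemma 1 is proved in Section III-D, and Theorem 2 in Section IV.

### C. The Deterministic Construction

Put
$$r=\lceil50/\varepsilon\rceil,\qquad H=2r+21,\qquad p=(2K/\sigma^H)^{1/(H+9)}.$$
Here and in Section III, $p$ is this real number. Implied constants depend only on $r$ and $t$, the symbol $o(1)$ refers to $K\to\infty$, and $\nu$ is sufficiently large in terms of all the other parameters.

Let $p_1<\dots<p_r$ be the first $r$ primes not smaller than $p$. By the prime number theorem, $p_j=(1+o(1))p$, so
$$2K\le K_H(p_j)=(1+o(1))\,2K.\tag{3}$$
Let $p_0$ be the largest prime not exceeding $p/(2tr)$. For large $K$ we have $p_0>2t$.

The codewords are indexed by $\mathbf x\in F^{r-2}$. Write the elements of $F$ in the basis $1,\alpha,\dots,\alpha^{\nu-1}$, as digit vectors in $\{0,\dots,p_0-1\}^\nu$. Reading the digits modulo $p_j$, define
$$\mathbf w_{j,h}(\mathbf x)=\phi_{p_j,h}\big(u_j(\mathbf x),y_j(\mathbf x)\big),\qquad 1\le j\le r.$$
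Let $J=1+r(H-23)$. The codeword of $\mathbf x$ is the concatenation of four parts.

1) *The main block.* Pad the vectors $\mathbf w_{j,H}(\mathbf x)$ with zeros to the largest of their lengths. Take the integer vector with entries in $[0,p_1\cdots p_r)$ that is congruent to $\mathbf w_{j,H}(\mathbf x)$ modulo $p_j$ for every $j$. Its weight is at most $rAp_r^{17}\nu$, so its squared norm is at most $S_1=rAp_r^{2r+17}\nu$. Multiply it by $(3JS_1)^{-1/2}$.

2) *The auxiliary blocks.* For each $j$ and each $23\le h<H$, take $\mathbf w_{j,h}(\mathbf x)$ as an integer vector with entries in $[0,p_j)$. Its squared norm is at most $S_2=Ap_r^{19}\nu$. Multiply it by $(3JS_2)^{-1/2}$.

3) *The incoherent block.* Let $k_0=rK_{22}(p_r)=O(p^{31})$. Small-bias codes [7], [20] give $N$ explicit normalized sign vectors of length $O(k_0^3\log N)$ whose pairwise inner products have magnitude at most $1/(4k_0)$. Take the vector indexed by $\mathbf x$, multiplied by $\sqrt{2/3}$.

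4) *One last coordinate.* The first three parts have total squared norm at most one. Append the nonnegative number that makes the norm exactly one.

## III. PROOF OF THEOREM 1

### A. Exponent, Sparsity and Explicitness

We have
$$\log N=(r-2)\nu\log p_0=(1-o(1))\frac{r-2}{2r+30}\,\nu\log K.$$
By (3), the length of the main block lies between $2K\nu$ and $(1+1/H+o(1))2K\nu$. The auxiliary blocks have total length $O(K\nu/p)$. The incoherent block has length $O(p^{94}\nu)$, which is $o(K\nu)$ because $K=\Theta(p^{2r+30})$. Therefore
$$
\frac{\log N}{m}\ge(1-o(1))\,\frac{r-2}{(r+15)(1+1/H)}\cdot\frac{\log K}{4K}.
$$
The middle factor exceeds $1-18/r>1-\varepsilon/2$, which proves property 1).

Every codeword has weight $O(p^{94}\nu)$. Since $94/(2r+30)<\varepsilon$ and $m\ge2K\nu$, property 2) holds for large $K$. Property 3) follows from (2) and Theorem 2.

### B. Minimum Distance

Let $\mathbf z\neq0$ be the difference of two signals. Its entries have magnitude at most $2t$, and its weight $k$ is at most $2K$. We show that $\|\mathbf{Cz}\|_2\ge1$.

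If $\|\mathbf z\|_2=1$, then $\|\mathbf{Cz}\|_2=1$. Suppose next that $\|\mathbf z\|_2^2\ge2$ and $k\le k_0$. By Gershgorin's theorem, the incoherent block alone contributes at least $\frac23\cdot\frac34\|\mathbf z\|_2^2\ge1$ to $\|\mathbf{Cz}\|_2^2$.

Now let $k>k_0$. For each $j$, partition the support of $\mathbf z$ into classes according to the value of $u_j$. Let there be $c_j$ classes, and let $a_j$ of them have a nonzero sum $\sum z_{\mathbf x}y_j(\mathbf x)$ in $F$.

The equalities within the classes give $k-c_j$ independent relations of $u_j$. The classes with zero sum give $c_j-a_j$ relations of $y_j$. The latter are nonzero because $p_0>2t$, and independent because their supports are disjoint. Lemma 1 gives
$$\sum_{j=1}^r(k-a_j)\le(r-2)k,$$
so $a_j\ge2k/r$ for some $j$. Fewer than $k/r$ classes have more than $r$ elements. Hence at least $k/r$ classes have both a nonzero sum and at most $r$ elements.

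For such a class, the weighted sum of the digit vectors is a nonzero integer vector. Its entries have magnitude less than $2trp_0\le p_j$, so it remains nonzero modulo $p_j$. The number $\kappa$ of active addresses modulo $p_j$ thus satisfies
$$K_{22}(p_j)<k/r\le\kappa\le2K\le K_H(p_j).$$
Choose $23\le h\le H$ with $K_{h-1}(p_j)\le\kappa\le K_h(p_j)$. By Theorem 2, the corresponding block of $\mathbf{Cz}$, before scaling, is an integer vector of weight at least $p_j^{h-3}\nu/A$. Its contribution to $\|\mathbf{Cz}\|_2^2$ is at least
$$
\frac{p^{2r+18}\nu}{3JAS_1}\quad\text{if }h=H,\qquad\qquad\frac{p^{20}\nu}{3JAS_2}\quad\text{if }h<H.
$$
Both quantities are $\Omega(p)$, and so exceed one for large $K$.

### C. Decoding

The scaling factor of the main block is $\Omega\big((p^{2r+17}\nu)^{-1/2}\big)$, whereas $m=\Omega(p^{2r+30}\nu)$. For large $K$, the noise bound $m^{-1/2}$ is less than half of this factor. Rounding therefore recovers the main block of $\mathbf{Cb}$ exactly. By (3) and part 3) of Theorem 2, we obtain the active addresses of $\mathbf b$ for every $j$.

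The main block determines $\mathbf b$. Indeed, the counting argument of Section III-B applies to every nonzero difference and yields a $j$ with $\kappa\ge1$. Part 1) of Theorem 2 then applies. It thus suffices to produce a bounded list of candidates and to re-encode them.

We enumerate the following data:

- the weight $k\le K$ and the coefficients $b_1,\dots,b_k\in B_t$;
- for each $j$, a partition of $\{1,\dots,k\}$;
- for each part, a label, which is either an active address or the word "inactive".

The number of choices is bounded independently of $\nu$. Each choice defines a system of equations in distinct unknown points $\mathbf x_1,\dots,\mathbf x_k\in\overline F^{\,r-2}$. On a part labeled by an address, require $u_j(\mathbf x_i)$ to equal that address. On an inactive part, require the values $u_j(\mathbf x_i)$ to coincide. If the inactive part has at most $r$ elements, also require $\sum b_iy_j(\mathbf x_i)=0$ over that part. By the digit argument of Section III-B, the true support solves one of these systems.

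We claim that each system has finitely many solutions. Otherwise its solution set contains an irreducible, locally closed curve. Let $I\ne\emptyset$ be the set of indices $i$ for which $\mathbf x_i$ is nonconstant on the curve. Each such $\mathbf x_i$ takes every value finitely often. We can therefore choose $r$ points of the curve so that the resulting $r|I|$ vectors $\mathbf x_i$, $i\in I$, are all distinct.

We count relations on these $r|I|$ vectors. Fix $j$ and a part that contains $n\ge1$ indices of $I$.

- If the value of $u_j$ on this part is constant along the curve, we obtain $rn-1\ge(r-1)n$ independent relations of $u_j$.
- Otherwise the part is inactive and contained in $I$. It gives $r(n-1)$ independent relations of $u_j$, and $r$ independent relations of $y_j$ if $n\le r$. The total is again at least $(r-1)n$.

Relations from different parts have disjoint supports. Summing over the parts and over $j$ gives total dimension at least $(r-1)r|I|$. This contradicts Lemma 1 for $r|I|\le rK$ points, and proves the claim.

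Each system has bounded size and degree. Hence it has boundedly many solutions, and those with coordinates in $F$ can be listed in polynomial time. This completes the proof of Theorem 1. $\blacksquare$

### D. Proof of Lemma 1

Treat the $E$ coefficients as variables over $\overline{\mathbb F}_{p_0}$. Fix $k\le rK$ and subspaces $V_1,\dots,V_{2r}\subseteq\mathbb F_{p_0}^k$ of total dimension $v>(r-2)k$. Consider the pairs consisting of a $k$-tuple of distinct points and a coefficient vector, such that each $V_l$ consists of relations of the $l$-th polynomial.

Polynomials of degree less than $rK$ can take arbitrary values at $k$ distinct points. So, for each tuple, the admissible coefficient vectors form a space of dimension $E-v$. The variety of pairs therefore has dimension at most $(r-2)k+E-v<E$. Its projection to coefficient space lies in a hypersurface.

There are finitely many choices of $k$ and of the subspaces. Multiply the equations of their hypersurfaces, together with their Galois conjugates. This gives a nonzero $\Theta\in\mathbb F_{p_0}[X_1,\dots,X_E]$, independent of $\nu$, that vanishes on every coefficient vector violating the lemma.

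For large $\nu$ we have $B>\deg\Theta$. Then $\Theta(X,X^B,\dots,X^{B^{E-1}})$ is a nonzero polynomial of degree less than $B^E\le\nu$, and it cannot vanish at $\alpha$. $\blacksquare$

## IV. PROOF OF THEOREM 2

We arrange an RS syndrome in a matrix, and express that matrix as a sparse combination of fixed matrices of small rank. The coefficients of the combination form $\phi_{p,h}$. The lower bound on weight then follows from subadditivity of rank.

In this section $p$ is the prime of Theorem 2, and implied constants depend only on $H$. Put
$$q=p^8,\qquad \Delta=\sigma p,\qquad W=\Delta+p,\qquad \mu=\sigma+h+1,\qquad \Gamma=(\mu+h)^h.$$
Multi-indices range over $\mathbf i\in\{0,\dots,\Delta-1\}^h$ and $\mathbf i'\in\{0,\dots,p-1\}^h$. We write $\boldsymbol\xi^{\mathbf i}=\xi_1^{i_1}\cdots\xi_h^{i_h}$.

For $\boldsymbol\eta=(\eta_0,\dots,\eta_h)$, let $\mathbf M(\boldsymbol\eta)$ be the matrix with rows $(i_0,\mathbf i)$, where $0\le i_0<p^4$, with columns $\mathbf i'$, and with entries
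$$\eta_0^{i_0}\,\eta_1^{i_1+i_1'}\cdots\eta_h^{i_h+i_h'}.$$

*Lemma 2:* Let $\gamma\ge p^4$ be an integer, $\ell=2p^2\gamma-1$ and $Q=q^\ell$. There are a set $\mathcal G\subset\mathbb F_Q^*$ with $|\mathbb F_Q\setminus\mathcal G|\le p^2\sqrt{qQ}$, and a map $\psi$ from $\mathbb F_Q\times\mathcal G^{h+1}$ to vectors over $\mathbb F_q$, such that:

1) The values of $\psi$ have a common length at most $(1+O(1/p))\,\ell\,\Gamma p^{h+4}$, and weight $O(\ell p^{12})$.

2) For $z_i\in\mathbb F_p$, the vector $\sum_iz_i\psi(\lambda_i,\boldsymbol\eta^{(i)})$ determines the matrix $\mathbf M=\sum_iz_i\lambda_i\mathbf M(\boldsymbol\eta^{(i)})$ by a linear map. Its weight is at least $\gamma\mu^{-h}\operatorname{rank}\mathbf M$.

The set $\mathcal G$, the values of $\psi$ and the linear map are computable in time polynomial in $Q$.

### A. Reduction to Lemma 2

Choose the least $\gamma$ for which $Q\ge\nu^3$, and put
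$$n=\lceil\nu/(8\ell-1)\rceil+1,\qquad \mathbb E=\mathbb F_{Q^n}.$$
Then $Q/\nu^3$ is bounded in terms of $p$. Moreover $8n\ell\ge\nu$, and $8n\ell/\nu\to1$ as $\nu\to\infty$.

Embed the vectors $y$ in $\mathbb E$ by an injective $\mathbb F_p$-linear map. Embed the addresses using a normal basis of $\mathbb E/\mathbb F_Q$, with the first coordinate zero and all others nonzero. This is possible because each of the last $n-1$ coordinates can hold $8\ell-1$ address digits and one digit equal to $1$. The Frobenius map shifts coordinates cyclically. Consequently every address has degree $n$ over $\mathbb F_Q$, and distinct addresses are not conjugate.

Let $\tau_0=p^5n$ and $\tau_l=p^9n\Delta^{l-1}$ for $1\le l\le h$. Define row and column exponents
$$
e=j+\tau_0i_0+\sum_{l=1}^h\tau_li_l,\qquad e'=j'+\sum_{l=1}^h\tau_li'_l,
$$
where $0\le j<p^5n$ and $0\le j'<n$. The row exponents run exactly once through $0,\dots,nK_h(p)-1$, and the column exponents are distinct. Let $\mathbf T(u,y)$ be the matrix with entries $\operatorname{Tr}_{\mathbb E/\mathbb F_Q}(yu^{e+e'})$.

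Fix $\Omega\subset\mathbb F_Q$ of size $D=n(p^5+p^4+1+hW)$. For each $0\le l\le h$, take the polynomial $\eta_l\in\mathbb F_Q[X]$ of degree less than $n$ with $\eta_l(u)=u^{\tau_l}$. Add to it a constant multiple of the minimal polynomial of $u$, chosen so that $\eta_l(\omega)\in\mathcal G$ for all $\omega\in\Omega$.

Such a constant exists. The minimal polynomial has no root in $\mathbb F_Q$, so at most $Dp^2\sqrt{qQ}$ constants are excluded, and this is less than $Q$ for large $\nu$. We take the first admissible constant.

Every polynomial
$$X^{j+j'}\eta_0(X)^{i_0}\prod_{l=1}^h\eta_l(X)^{i_l+i'_l}$$
has degree less than $D$ and takes the value $u^{e+e'}$ at $u$. By interpolation, there are $\lambda_\omega\in\mathbb F_Q$ such that $\operatorname{Tr}(yf(u))=\sum_{\omega\in\Omega}\lambda_\omega f(\omega)$ for all $f$ of degree less than $D$. Hence
$$
\mathbf T(u,y)=\sum_{\omega\in\Omega}\big(\omega^{j}\omega^{j'}\big)_{j,j'}\otimes\lambda_\omega\mathbf M(\boldsymbol\eta(\omega)).\tag{4}
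$$

Define $\phi_{p,h}(u,y)$ as the concatenation of the vectors $\psi(\lambda_\omega,\boldsymbol\eta(\omega))$, with each element of $\mathbb F_q$ written as eight coordinates over $\mathbb F_p$. It is computable in polynomial time. Its weight is $O(D\ell p^{12})=O(p^{17}\nu)$, and its length is at most
$$
(1+O(1/p))\,8n\ell\,K_h(p)\Big(1+\frac{2h+1}{\sigma}\Big)^h.
$$
The last factor is at most $\exp(3/H^2)<1+1/(2H)$. For large $p$ and $\nu$ the length is thus at most $M$, and we pad with zeros.

Now consider a combination $\mathbf w$ with $\kappa\le K_h(p)$ active addresses. By Lemma 2, its block at $\omega$ linearly determines a matrix $\mathbf M_\omega$. By (4),
$$
\mathbf T:=\sum_u\mathbf T(u,Y_u)=\sum_{\omega}\big(\omega^j\omega^{j'}\big)\otimes\mathbf M_\omega.
$$
The first tensor factors have rank one. The weight of $\mathbf w$ is therefore at least
$$
\gamma\mu^{-h}\sum_\omega\operatorname{rank}\mathbf M_\omega\ge\gamma\mu^{-h}\operatorname{rank}\mathbf T.\tag{5}
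$$

The conjugates of the active addresses are $n\kappa$ distinct nonzero nodes $\theta\in\mathbb E$. Expanding the traces gives $\mathbf T=\mathbf V^{\mathsf T}\mathbf D\mathbf V'$, where $\mathbf V=(\theta^e)$, $\mathbf V'=(\theta^{e'})$, and $\mathbf D$ is diagonal and invertible. The Vandermonde matrix $\mathbf V$ has full row rank, so $\operatorname{rank}\mathbf T=\operatorname{rank}\mathbf V'$. If $\kappa\ge1$, this rank is positive, which proves part 1).

There are $np^{h-1}$ column exponents with $i'_h=0$, and all are less than $\tau_h=nK_{h-1}(p)$. If $\kappa\ge K_{h-1}(p)$, the corresponding columns of $\mathbf V'$ are independent. By (5), the weight of $\mathbf w$ is then at least
$$\gamma\mu^{-h}np^{h-1}\ge\frac{p^{h-3}\nu}{16\mu^h}.$$
This proves part 2).

Finally, the column $e'=0$ of $\mathbf T$ lists $nK_h(p)$ consecutive weighted power sums of the $n\kappa$ nodes. If $2\kappa\le K_h(p)$, the Berlekamp–Massey algorithm and root finding recover the nodes. The active addresses are the nodes whose first coordinate is zero. This proves part 3). $\blacksquare$

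### B. Proof of Lemma 2

We reduce to the following statement over the fixed field $\mathbb F_q$.

*Lemma 3:* There is a list of at most $\Gamma p^h$ matrices over $\mathbb F_p$, each of rank at most $\mu^h$, with the following property. For every $\boldsymbol\xi\in(\mathbb F_q^*)^h$, the matrix $(\boldsymbol\xi^{\mathbf i+\mathbf i'})_{\mathbf i,\mathbf i'}$ is an $\mathbb F_q$-linear combination of at most $\Gamma p^8$ members of the list.

*Proof:* See the Appendix. $\blacksquare$

*The curve.* In the Garcia–Stichtenoth tower over $\mathbb F_{p^8}$ [21], the $k$-th field has genus less than $p^{4k}$ and at least $(p^4-1)p^{4k}$ rational places. Each step is Galois of degree $p^4$, so it can be refined into steps of degree $p$.

An intermediate field of index $p^i$ in the $k$-th field has at least $(p^4-1)p^{4k-i}$ rational places. By the Hurwitz formula, its genus is at most $p^{4k-i}$. Thus there is a function field of genus $g\le\gamma$ with at least $(p^4-1)\gamma/p$ rational places.

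Since $\ell\ge4g+3$, this field has a place of degree $\ell$ [22, Cor. 5.2.10]. Identify its residue field with $\mathbb F_Q$, and denote reduction at this place by a bar. Places and Riemann–Roch spaces are computable by standard algorithms [23]. The genus and the degree of the function field are at most logarithmic in $Q$, so even an exhaustive search for the place takes time polynomial in $Q$.

Fix a rational place $P_\infty$ and write $\mathcal L_a=\mathcal L(aP_\infty)$. By Riemann–Roch:

- $\mathcal R=\mathcal L_{\ell+2\gamma}$ reduces onto $\mathbb F_Q$;
- $\mathcal S=\mathcal L_{\gamma+g-1}\subseteq\mathcal L_{2\gamma}$ has dimension $\gamma$, and reduces injectively because $2\gamma<\ell$.

*Short fractions.* Let $\mathcal A$ be the space of polynomials in $X$ of degree less than $p^2$ with coefficients in $\mathcal S$. Its dimension is $p^2\gamma=(\ell+1)/2$. Let $\mathcal G$ consist of the elements of $\mathbb F_Q$ that are not roots of $\bar a$ for any nonzero $a\in\mathcal A$. Counting roots gives $|\mathbb F_Q\setminus\mathcal G|\le p^2\sqrt{qQ}$. Also $0\notin\mathcal G$, since $X\in\mathcal A$.

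Let $\boldsymbol\eta\in\mathcal G^{h+1}$. Because $2\dim\mathcal A>\ell$, for each $1\le l\le h$ there is a nonzero pair $(a_l,b_l)\in\mathcal A^2$ with
$$\bar b_l(\eta_0)=\eta_l\,\bar a_l(\eta_0).$$
Neither value is zero. Otherwise both would be zero, contradicting $\eta_0\in\mathcal G$.

For $\mathbf k\in\{0,\dots,W-2\}^h$, put
$$\Pi_{\mathbf k}=\prod_{l=1}^ha_l^{\,W-1-k_l}\,b_l^{\,k_l+1}.$$
Then $\overline{\Pi}_{\mathbf k}(\eta_0)=c\,\eta_1^{k_1}\cdots\eta_h^{k_h}$, where $c\neq0$ does not depend on $\mathbf k$.

Now evaluate at a rational place $P\ne P_\infty$ and at $X=\zeta\in\mathbb F_q$. If some $a_l$ or $b_l$ vanishes there, so does every $\Pi_{\mathbf k}$, because all exponents are positive. Otherwise put $\xi_l=b_l(P,\zeta)/a_l(P,\zeta)$. In both cases we can write
$$\Pi_{\mathbf k}(P,\zeta)=c_{P,\zeta}\,\boldsymbol\xi_{P,\zeta}^{\mathbf k},\qquad c_{P,\zeta}\in\mathbb F_q,\quad \boldsymbol\xi_{P,\zeta}\in(\mathbb F_q^*)^h.\tag{6}$$

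*Interpolation.* Put
$$D_1=\ell+2\gamma(hW+2)+1=(1+O(1/p))\,\ell,$$
$$D_2=p^4+p^2hW=(1+O(1/p))\,p^4.$$
For large $p$ we can fix $D_1$ rational places $P\neq P_\infty$ and $D_2$ elements $\zeta\in\mathbb F_q$. A polynomial $\Phi$ of degree less than $D_2$ with coefficients in $\mathcal L_{D_1-1}$ is determined by its values at the pairs $(P,\zeta)$. So, for $\lambda\in\mathbb F_Q$, the functional
$$\Phi\mapsto\operatorname{Tr}_{\mathbb F_Q/\mathbb F_q}\big(\lambda\,\overline\Phi(\eta_0)/c\big)$$
is an $\mathbb F_q$-linear combination of these evaluations. We apply it to the polynomials $ff'X^{i_0}\Pi_{\mathbf i+\mathbf i'}$ with $f\in\mathcal R$ and $f'\in\mathcal S$, all of which lie in this space.

For a matrix $\mathbf M$ over $\mathbb F_Q$ with rows $(i_0,\mathbf i)$ and columns $\mathbf i'$, define a matrix over $\mathbb F_q$ by
$$
\widetilde{\mathbf M}_{(f,i_0,\mathbf i),(f',\mathbf i')}=\operatorname{Tr}\big(\bar f\bar f'\,\mathbf M_{(i_0,\mathbf i),\mathbf i'}\big),
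$$
where $f$ and $f'$ run through fixed bases of $\mathcal R$ and $\mathcal S$. The preceding paragraph and (6) give scalars $\lambda_{P,\zeta}\in\mathbb F_q$ such that
$$
\widetilde{\lambda\mathbf M(\boldsymbol\eta)}=\sum_{P,\zeta}\lambda_{P,\zeta}\,\big(f(P)\zeta^{i_0}f'(P)\big)_{(f,i_0),f'}\otimes\big(\boldsymbol\xi_{P,\zeta}^{\mathbf i+\mathbf i'}\big)_{\mathbf i,\mathbf i'}.\tag{7}
$$
The first tensor factors are fixed and have rank at most one. Expand the second factors by Lemma 3. This writes (7) as a combination of at most $D_1D_2\Gamma p^8$ matrices from a fixed list of at most $D_1D_2\Gamma p^h$ matrices, each of rank at most $\mu^h$. Let $\psi(\lambda,\boldsymbol\eta)$ be the coefficient vector. Part 1) follows.

The map $\mathbf M\mapsto\widetilde{\mathbf M}$ is $\mathbb F_q$-linear, and
$$\operatorname{rank}_{\mathbb F_q}\widetilde{\mathbf M}\ge\gamma\operatorname{rank}_{\mathbb F_Q}\mathbf M.\tag{8}$$
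To see this, choose a maximal independent set of columns $\mathbf M_{\mathbf i'}$ of $\mathbf M$. Each corresponds to $\gamma$ columns of $\widetilde{\mathbf M}$. A dependence among the latter gives elements $f'_{\mathbf i'}\in\mathcal S$ such that every entry of $\sum\bar f'_{\mathbf i'}\mathbf M_{\mathbf i'}$ is trace-orthogonal to $\overline{\mathcal R}=\mathbb F_Q$. This sum is then zero. Hence all $\bar f'_{\mathbf i'}$, and so all $f'_{\mathbf i'}$, vanish.

In particular, the map is injective. A combination of values of $\psi$ linearly determines $\widetilde{\mathbf M}$, and hence $\mathbf M$. Its weight is at least $\mu^{-h}\operatorname{rank}\widetilde{\mathbf M}$, so (8) proves part 2).

Once the curve is constructed, all steps are linear algebra or searches of size polynomial in $Q$. $\blacksquare$

## V. CONCLUSION

For every fixed weight range, we constructed deterministic WESCs that attain the lower bound in (1) to first order. They have minimum distance one and nearly the largest sparsity compatible with that exponent. They also admit polynomial-time decoding under peak-limited noise. This answers the construction problem of [4] for the random coding bound, in the regime of fixed $K$ and $m\to\infty$. We do not narrow the gap between the two bounds in (1). We also leave open efficient decoding at this exponent under all noise of Euclidean norm below $1/2$, and a construction in time polynomial in both $K$ and $\log N$.

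## APPENDIX

### A. Proof of Lemma 3

Assign each row $\mathbf i$ to one permutation $\pi$ with $i_{\pi(1)}\ge\dots\ge i_{\pi(h)}$. For a fixed $\pi$, introduce the coordinates $w_l=\xi_{\pi(1)}\cdots\xi_{\pi(l)}$. For any integer vector $\mathbf k$, with the convention $k_{\pi(h+1)}=0$,
$$\boldsymbol\xi^{\mathbf k}=\prod_{l=1}^hw_l^{\,k_{\pi(l)}-k_{\pi(l+1)}}.$$
For a row assigned to $\pi$, the function $U_{\mathbf i}=\boldsymbol\xi^{\mathbf i}$ is therefore a monomial in $\mathbf w$ of degree less than $\sigma p$. For any column, $V_{\mathbf i'}=(w_1\cdots w_h)^p\,\boldsymbol\xi^{\mathbf i'}$ is a monomial in $\mathbf w$, with nonnegative exponents, of degree less than $(h+1)p$. Hence $\deg(U_{\mathbf i}V_{\mathbf i'})<\mu p$.

The list contains one matrix for each $\pi$, each point $\mathbf a\in\mathbb F_p^h$ and each multi-index $\boldsymbol\beta$ with $|\boldsymbol\beta|<\mu$. On the rows assigned to $\pi$, its entries are the Hasse derivatives $(U_{\mathbf i}V_{\mathbf i'})^{(\boldsymbol\beta)}(\mathbf a)$. Its other rows are zero. By the product rule, its rank is at most $\prod_l(\beta_l+1)\le\mu^h$. The list has
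$$h!\,p^h\binom{\mu+h-1}{h}\le\Gamma p^h$$
members.

Now fix $\boldsymbol\xi\in(\mathbb F_q^*)^h$ and $\pi$. Expand the corresponding point $\mathbf w$ in a basis $\theta_1,\dots,\theta_8$ of $\mathbb F_q/\mathbb F_p$:
$$\mathbf w=\sum_{j=1}^8\theta_j\mathbf w^{(j)},\qquad \mathbf w^{(j)}\in\mathbb F_p^h.$$
Let $Z$ be the $\mathbb F_p$-span of the vectors $\mathbf w^{(j)}$, so that $|Z|\le p^8$.

Suppose that a polynomial $\Phi$ over $\mathbb F_q$ of degree less than $\mu p$ vanishes to order at least $\mu$ on $Z$. Then $\Phi\big(\sum_jX_j\mathbf w^{(j)}\big)$ vanishes to order at least $\mu$ at every point of $\mathbb F_p^8$. The multiplicity Schwartz–Zippel lemma [24] states that the orders of vanishing on $\mathbb F_p^8$ of a nonzero polynomial of degree $\delta$ add up to at most $\delta p^7$. The composed polynomial is therefore zero, and $\Phi(\mathbf w)=0$.

By linear duality, on polynomials of degree less than $\mu p$, evaluation at $\mathbf w$ is a linear combination of the derivatives of order less than $\mu$ at the points of $Z$. Apply this identity to $U_{\mathbf i}V_{\mathbf i'}$, divide by $(w_1\cdots w_h)^p\ne0$, and sum over $\pi$. This expresses $(\boldsymbol\xi^{\mathbf i+\mathbf i'})$ through at most $\Gamma p^8$ members of the list. $\blacksquare$
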